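# Pareto Optimality with Envy Factor Below Two Is PPAD-Hard: The Limit of Gale's Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We study markets of divisible goods whose concave, piecewise linear utilities are given by formulas with sums and minima. With equal wealths, Gale's convex program yields a Pareto optimal allocation in which no consumer values another bundle at more than twice her own. We prove that this factor is a computational threshold. For every fixed $\rho\in(1,2)$, it is PPAD-hard to find a Pareto optimal allocation with envy factor $\rho$. Moreover, no algorithm attains envy factor $\rho$ and relative inefficiency $\eta$ in time polynomial in the market size and $1/\eta$, unless PPAD can be solved in quasi-polynomial time. We also classify the rules for choosing utility prices in a Fisher–Gale equilibrium. We consider all closed conditions on transferred utility and spending, both relative to wealth, that keep the former away from zero. Such a rule either admits a rescaled Gale equilibrium in every market, or is PPAD-hard to obey.

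**Keywords** Fisher–Gale equilibrium · Utility prices · Nash welfare · Envy-freeness · Pareto optimality · PPAD

**Mathematics Subject Classification** 91B50 · 91B32 · 68Q17 · 90C25

## 1 Introduction

For concave utilities that are homogeneous of degree one, Fisher equilibria solve the convex program of Eisenberg and Gale [2, 3]. Nesterov and Shikhman [1] asked what remains of this approach under concavity alone. They gave each consumer a utility price, which converts her utility into money, and called the resulting market clearing states Fisher–Gale equilibria. They singled out two choices of utility prices. Inverse shadow prices give a Fisher equilibrium. Ratios of wealth to utility give a solution of Gale's program, which they approach by a decentralized auction.

With equal wealths, the first choice is free of envy [4], but it is PPAD-hard to compute [5, 6]. The second is tractable, and its envy factor is at most two. This was shown by Tröbst and Vazirani [8] for matching markets, and by Garg, Tao and Végh [7] for all concave utilities. There are many other ways to price utility. Is any of them both tractable and fairer than Gale's?

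For piecewise linear concave utilities we answer this question negatively, under standard complexity assumptions.

- For every fixed $\rho\in(1,2)$, finding a Pareto optimal allocation with envy factor $\rho$ is PPAD-hard (Theorem 4.1(a)). For every $\rho>2$ the task takes polynomial time. The lower bound concerns allocations alone, so it covers algorithms that use no prices.
- Unless PPAD can be solved in quasi-polynomial time, a procedure that keeps the envy factor at a fixed $\rho<2$ cannot approach efficiency at a polynomial rate (Theorem 4.1(b)).
- Consider closed conditions on the ratios of transferred utility and of spending to wealth, with the first ratio bounded away from zero. Every such condition that does not contain a rescaling of Gale's rule is PPAD-hard to meet (Theorem 4.2). For example, it is hard to make all consumers spend any fixed positive fraction of their wealths.

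The hard markets have nonseparable utilities, and their numbers of consumers and goods grow with the input.

The closest earlier result is in [8]: exact envy-freeness together with Pareto optimality is PPAD-hard in matching markets. In the other direction, envy can be made arbitrarily small if a factor close to two is lost in efficiency [9]. Hardness of equilibria with nearly optimal bundles is known for small unspecified constants, under the PCP conjecture for PPAD [10–12]. Those results do not require efficiency, and ours do not imply them. We identify the exact constant for efficient allocations, and we use no PCP statement.

Encoding numbers by prices is standard in reductions for markets [5, 6]. We also borrow purification from the Pure-Circuit problem [13] and the two-dimensional fixed point problem from [14]. Our selection lemma was suggested by the theorem of Gao, Roghani, Rubinstein and Saberi [15] that even three colors of a Sperner coloring are hard to find together. The new difficulty is that envy does not determine utility prices. A few consumers with unusual utility prices can neutralize a gadget while hardly affecting anyone else. We overcome this by splitting needs into layers, which are controlled by order statistics of the utility prices at finer and finer scales.

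The paper is organized as follows. Section 2 recalls Fisher–Gale equilibrium and the upper bound. In Sect. 3 we design traders who execute limit orders computed by a circuit. Section 4 contains the main theorems. The Appendix proves the lemmas on circuits and the key Lemma 4.1.

**Notation** We write $x(j)$ and $p(j)$ for the amount and the price of good $j$. Further, $[d]=\{1,\dots,d\}$, $a_+=\max\{a,0\}$, and $⟦a⟧=\min\{1,a_+\}$. A quantity is quasi-polynomial in $N$ if it is at most $2^{(\log N)^{O(1)}}$.

## 2 Fisher–Gale Equilibrium and Envy

A market has $I$ consumers and $n$ goods with rational supply $e\in\mathbb R^n_{++}$. Consumer $i$ has wealth $w_i>0$ and utility $u_i:\mathbb R^n_+\to\mathbb R_+$.

**Assumption 2.1** (*Explicit utilities*) Each $u_i$ is given by a formula built by sums and minima from constants $a$ and terms $a\,x(j)$, with rational $a\ge0$. Moreover, $u_i(0)=0$ and $u_i(e)>0$.

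Such utilities are concave and nondecreasing, and they can be optimized by linear programming. An *allocation* is a family $x=(x_i)$ of nonnegative bundles with $\sum_i x_i\le e$. A *triple* $(p,q,x)$ consists of prices $p\ge0$, utility prices $q\ge0$, and an allocation. Its *gap* is

$$
\Delta=\sum_{i=1}^I\Big(\sup_{x'\ge0}\big[q_iu_i(x')-\langle p,x'\rangle\big]-\big[q_iu_i(x_i)-\langle p,x_i\rangle\big]\Big)+\Big\langle p,e-\sum_{i=1}^I x_i\Big\rangle. \tag{2.1}
$$

All terms are nonnegative. We call the $i$th term the *loss* of consumer $i$. The last term is the value of unsold goods. The gap depends on $x$ only through the utilities $u_i(x_i)$.

**Definition 2.1** (*Fisher–Gale equilibrium*, cf. [1]) A triple is a Fisher–Gale equilibrium if $q>0$, $\Delta=0$, and $\langle p,x_i\rangle\le w_i$ for all $i$.

Its allocation maximizes $\sum_iq_iu_i$, as in Negishi's approach [16], and is therefore Pareto optimal. A *Gale equilibrium* consists of an allocation maximizing $\sum_iw_i\ln u_i(x_i)$ and the multipliers $p$ of the supply constraints. It is a Fisher–Gale equilibrium with $q_i=w_i/u_i(x_i)$, see [1, Theorem 2.1(b)].

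**Definition 2.2** (*Envy and efficiency*) An allocation $x$ is *$\rho$-envy-free* if $u_i(x_k)\le\rho\,u_i(x_i)$ for all $i,k$. It is *$\eta$-efficient* if there are no $\theta>1+\eta$ and allocation $x'$ with $u_i(x_i')\ge\theta u_i(x_i)$ for all $i$.

Pareto optimal allocations are $0$-efficient. The following upper bound is known, and we recall the argument.

**Proposition 2.1** (cf. [7, 8]) *With equal wealths, a Gale equilibrium is $2$-envy-free. For every fixed $\rho>2$, a Pareto optimal $\rho$-envy-free allocation can be computed in polynomial time.*

*Proof* Let $\rho>2$, let all utilities be positive, and suppose $u_i(x_k)>\rho u_i(x_i)$. Put $\lambda=(\rho-2)/(2\rho-2)$. Give $(1-\lambda)x_i+\lambda x_k$ to $i$ and $(1-\lambda)x_k$ to $k$. By concavity, the product of utilities grows by a factor of at least

$$
(1+\lambda(\rho-1))(1-\lambda)=1+\frac{(\rho-2)^2}{4(\rho-1)}.
$$

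Hence every allocation whose product is within a smaller factor of the maximum is $\rho$-envy-free. The ellipsoid method finds such an allocation. One linear program then gives a Pareto optimal allocation with no smaller utilities. ∎

**Lemma 2.1** *From a rational $\eta$-efficient allocation $x$, one can compute in polynomial time a triple $(p,q,x)$ with $\sum_iq_iu_i(x_i)=1$ and $\Delta\le\eta$.*

*Proof* Maximize $\theta$ subject to $\theta u_i(x_i)\le u_i(x_i')$ for all $i$ and $\sum_ix_i'\le e$. This is a linear program of value $\theta^*\le1+\eta$. Let $q$ and $p$ be optimal multipliers of the two groups of constraints. By duality, $\sum_iq_iu_i(x_i)=1$ and $\Delta=\theta^*-1$. ∎

We call a task *PPAD-hard* if each instance of a problem in PPAD can be turned in polynomial time into a market, so that every rational answer for this market yields a solution of the instance in polynomial time.

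**Remark 2.1** (*Existence*) No consumer in our markets can be satiated. Thus a Fisher equilibrium with equal wealths exists, and it is envy-free and Pareto optimal [4]. The Pareto optimal allocations form a finite union of rational polytopes. Consequently, rational Pareto optimal $\rho$-envy-free allocations exist in these markets for every $\rho>1$.

## 3 Design of Limit Orders

A *circuit* has inputs in $[0,1]$ and gates $⟦c+\sum_ka_kv_k⟧$, where the coefficients are rational and the $v_k$ are inputs or earlier gates.

**Definition 3.1** (*Purifier*) A purifier of dimension $d$ is a circuit $P:[0,1]^d\to[0,1]^d$ such that $P_j(a)=a_j$ whenever $a_j\in\{0,1\}$. A point $a$ is *exceptional* if $P(a)\in(0,1)^d$. A circuit containing copies of purifiers is *regular* at an input if none of the copies receives an exceptional point.

The next three lemmas are proved in the Appendix.

**Lemma 3.1** *From an instance of a problem in PPAD one can build in polynomial time two purifiers $P'$ and $P''$ with the following properties. Any rational exceptional point of either yields a solution of the instance in polynomial time. The purifier $P'$ has dimension at least two, constant depth, and coefficients from a fixed finite set. The purifier $P''$ has dimension two.*

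**Lemma 3.2** (*Selector*) *Let $P$ be a purifier of dimension $d\ge2$. Let $M\ge2$, $h=\lceil\log_2M\rceil$ and $C=d^h$. There is a circuit with inputs $a_{c,k}$ and outputs $s_{c,k}$, where $c\in[C]$ and $k\in[M]$, such that:*

1. *$s_{c,k}>0$ implies $a_{c,k}>0$;*
2. *for each $c$, at most one $s_{c,k}$ is positive;*
3. *if the circuit is regular and every $c$ has an input $a_{c,k}=1$, then some output equals $1$.*

*Its size is polynomial in $C$, $M$ and the size of $P$. Its depth is $O(h)$ times that of $P$. Outside the copies of $P$, its coefficients are integers of absolute value at most $2CM$.*

**Lemma 3.3** (*Tree circuit*) *Let $P'$ have dimension $d$, and fix $L$. There is a circuit of polynomial size, constant depth and polynomially bounded coefficients, with inputs $z_{g,\ell}$ and outputs $o_{g,\ell}$ for $g\in[d]^L$ and $\ell\in[L]$, such that:*

1. *$o_{g,\ell}$ is computed from inputs whose second index is at most $\ell$;*
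2. *$o_{g,1}\ge\dots\ge o_{g,L}$, and $o_{g,\ell}>0$ implies $z_{g,\ell}>0$;*
3. *if the circuit is regular, then $o_{g,L}=1$ for some $g$, or there are $g$ and $k$ with*

$$
o_{g,\ell}=1\ \text{ for }\ell<k,\qquad o_{g,k}=0,\qquad z_{g,k}<1. \tag{3.1}
$$

We now attach circuits to a market. Good $0$ is called *gold*, and prices are normalized by $p(0)=1$. The inputs of a circuit are *readings* $⟦c+a\,p(j)⟧$, $a>0$, of the prices of other goods. An *order* $(j,K,\lambda,v)$ asks to buy $K$ units of good $j$ at the limit price $\lambda v$. Here $K,\lambda>0$ and $v$ is a gate. An ordered good is not gold, is not read, and has only one order.

Orders are executed by additional consumers. A *process* consists of a bundle $a$ without gold and a yield $c\ge0$. Its *traders* have the utility

$$
x(0)+c\,\min_{j:\,a(j)>0}\frac{x(j)}{a(j)}.
$$

Each process has its *own* new good, with coefficient one in $a$. Its *level* is the sum of the above minima over its traders, so the level is at most the supply of the own good. Its *capacity* is $c$ times this supply. We use two kinds of processes.

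*Gates.* Suppose we want a new good with price $(c-\sum_ka_k\pi_k)_+$, where $a_k\ge0$ and the $\pi_k$ are prices of existing goods. Its process uses one unit of the new good and $a_k$ units of the $k$th good, and it yields $c_+$. For each reading or gate $v=⟦A⟧$ we create three such goods, with intended prices

$$
\pi=(1-A)_+,\qquad (1-\pi)_+=v,\qquad (1-v)_+=1-v.
$$

The first has the required form, because goods with intended prices $v'$ and $1-v'$ are available for all earlier $v'$.

*Orders.* The process of $(j,K,\lambda,v)$ uses one unit of $j$, one unit of its own good, and $\lambda$ units of the good with intended price $1-v$. It yields $\lambda$, and its own good has supply $K$.

The supplies of the gate goods are fixed in reverse order. Each is twice the amount that later processes use at their maximal levels. Goods with supply zero are omitted. Let $\Xi\ge2$ bound the size of the circuit and the absolute values of its coefficients, readings included. Following the supplies backwards, we obtain a number $\Lambda=\Xi^{O(\text{depth})}$, depending only on the circuit, with two properties:

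- The processes can use at most $\Lambda\sum\lambda K$ units of a read good. The sum runs over the orders whose gates are computed from this good.
- Each capacity is at most $\Lambda\sum\lambda K$, with the sum over all orders of the circuit.

We analyze triples with $p(0)=1$ and $\Delta\le\zeta$. We may assume that the allocation is *tight*, meaning that no bundle can be reduced without lowering its utility. Indeed, passing to minimal sub-bundles preserves the utilities, the gap and $\rho$-envy-freeness.

Each construction comes with a *margin* $\gamma>0$. Let $H\ge10$ bound $I$, $n$, $1/\gamma$, and all nonzero data of the market together with their reciprocals. Let $D$ be the largest depth of the circuits. A quantity is *negligible* if its absolute value is at most $H^{O(D)}\zeta$. We write $a\lesssim b$ if $a\le b$ up to a negligible quantity. We always take $\zeta\le H^{-c_0D}$, with a constant $c_0$ so large that all negligible quantities below are smaller than $H^{-2}$. For $\zeta=0$ they vanish. Two facts follow directly from (2.1).

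**(N1)** If a good has price at least $\gamma$, its unsold amount is negligible.

**(N2)** Suppose a consumer's revenue contains a separate term $\theta\min\{b,x(j)\}-p(j)x(j)$. Then $x(j)\gtrsim b$ if $\theta\ge p(j)+\gamma/2$, and $x(j)\lesssim0$ if $\theta\le p(j)-\gamma/2$. The latter also holds for $b=\infty$.

**Lemma 3.4** (*Execution of orders*) *Suppose that every process has a trader who holds at least $\gamma$ units of gold. Evaluate the circuits at the prices $p$. For each order $(j,K,\lambda,v)$, the traders' total holding of good $j$ is $\gtrsim K$ if $p(j)\le\lambda v-\gamma$, and it is negligible if $p(j)\ge\lambda v+\gamma$.*

*Proof* Consider a process $(a,c)$. The suprema in (2.1) are finite, so each of its traders has $q_i\le1$ and $q_ic\le\langle p,a\rangle$. By tightness she holds gold and a multiple $\mu_ia$ of the bundle $a$. Her loss is

$$
(1-q_i)x_i(0)+(\langle p,a\rangle-q_ic)\mu_i.
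$$

The trader with $x_i(0)\ge\gamma$ has $q_i\ge1-\zeta/\gamma$. Summing the losses, we obtain for the level $\mu$

$$
\langle p,a\rangle\gtrsim c,\qquad(\langle p,a\rangle-c)\,\mu\le\zeta. \tag{3.2}
$$

Take a gate good with supply $b$. Other processes hold at most $b/2$ of it. So either $\mu\ge b/4$, which gives $\langle p,a\rangle\lesssim c$, or at least $b/4$ is unsold, and its price is negligible. In both cases (3.2) shows that its price equals $(c-\sum_ka_k\pi_k)_+$ up to a negligible error. Errors grow by a factor $H^{O(1)}$ per gate along a path. Hence all gate goods have their intended prices up to negligible errors.

Now take an order. If $p(j)\le\lambda v-\gamma$, then (3.2) shows that its own good has price $\gtrsim\gamma$. The unsold amount of that good is then negligible, so $\mu\gtrsim K$. If $p(j)\ge\lambda v+\gamma$, then $\langle p,a\rangle-c\gtrsim\gamma$, and $\mu$ is negligible by (3.2). ∎

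## 4 Complexity of Fisher–Gale Equilibrium

Fix $\rho\in(1,2)$ and an integer $L\ge6$ with

$$
\frac{(2L-4)(L+1)}{(L+2)^2}>\rho. \tag{4.1}
$$

Constants may depend on $L$. Put

$$
\kappa=\frac1{(L+1)^2},\qquad Q_j=1+j\kappa,\qquad t_r=\frac1{4(L-3)}\Big(\frac{L-2}{L-3}\Big)^{r-1},\qquad\sigma=\frac{t_1}{4L+4}.
$$

Take a PPAD instance of size $N$ with purifiers $P'$ and $P''$, and let $d$ be the dimension of $P'$. The market consists of stages $0,1,\dots,4L$, traders, and idle consumers. Stage $0$ is a single consumer. We describe stage $r\ge1$. Write $t=t_r$, and let $J$ be the number of consumers in stage $r-1$, traders not counted.

**Consumers.** The stage is divided into $C$ *blocks*. A block has $d^L$ *groups*, indexed by $g\in[d]^L$, with $m$ members each. We suppress the index of the block. Let $\Lambda$ belong to the tree circuit with the readings given below, and put $\Lambda_1=\lceil2\Lambda Ld^Lt\rceil+1$. Starting from $R_{L+1}=0$, define

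$$
K_\ell=2R_{\ell+1}+2,\qquad R_\ell=\Lambda_1(J+1+K_\ell),\qquad m=2R_1+1. \tag{4.2}
$$

The number $C$ is given by Lemma 3.2 with $M=md^L$. The purifier of this selector will be specified in the proof of Theorem 4.1.

**Goods.** For each group $g$ and *layer* $\ell\in[L]$ there are a basic good $B_{g,\ell}$ with supply $(m+J+1)t$ and a sensor good $S_{g,\ell}$ with supply $m-R_\ell$. For each member $i$ there are a sensor good $S_i$ with supply $1$ and a bonus good $T_i$ with supply $5$.

**Utilities.** Let $\varphi$ be the concave function with $\varphi(0)=0$, slope $1/Q_j$ on $[jt,(j+1)t]$ for $0\le j\le L$, and slope $1/Q_{L+1}$ afterwards. A member $i$ of group $g$ has the utility

$$
u_i(x)=\varphi(y_i(x))+\sigma x(S_i)+\sigma\sum_{\ell=1}^L\min\{1,x(S_{g,\ell})\}+V_r(x), \tag{4.3}
$$

$$
y_i(x)=x(0)+\tau\min\{x(0),x(T_i)\}+\sum_{\ell=1}^L\min\{t,x(B_{g,\ell})\}.
$$

Here $V_r(x)=\nu\sum_B\min\{t_{r+1},x(B)\}$, with the sum over all basic goods of stage $r+1$, and $V_{4L}=0$. The consumer of stage $0$ has the utility $x(0)+V_0(x)$. We choose $\nu>0$ so that $V_r\le t_1/4$ for all $r$. Then, in any allocation, the terms of (4.3) other than $\varphi$ add up to at most $t_1/2$.

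**Orders.** For a sensor good $S$ define the readings

$$
\psi_j(S)=⟦\,3\big(p(S)/\sigma-Q_{j-1}\big)/\kappa-1\,⟧.
$$

Each block has a tree circuit with inputs $z_{g,\ell}=\psi_{L+2-\ell}(S_{g,\ell})$ and with the orders

$$
\big(B_{g,\ell},\ (J+1+K_\ell)t,\ 2,\ o_{g,\ell}\big).
$$

A further circuit for the whole stage recomputes all $o_{g,L}$ and forms, for each member $i$ of each group $g$,

$$
a_i=⟦\,\psi_L(S_i)+⟦2o_{g,L}-1⟧-1\,⟧.
$$

It passes these values, block by block, to the selector. With the outputs $s_i$ it places the orders $(T_i,\,5,\,2\tau,\,1-s_i)$.

We choose $\tau\in(0,1/(2L)]$ so small that these further circuits use at most $1/2$ of any read good and have capacities at most $1$. By Lemma 3.3(1), only orders of layers $\ell'\ge\ell$ in a tree circuit are computed from $S_{g,\ell}$. Since the $K_\ell$ decrease, (4.2) shows that all traders together can use at most $R_\ell$ units of $S_{g,\ell}$.

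**Completion.** A process of capacity $b$ receives $\max\{1,\lceil8b\rceil\}$ traders. We add as many *idle* consumers, with utility $x(0)$, as there are other consumers. Gold has supply $I$, and all wealths are equal. The margin is

$$
\gamma=\frac{1}{100L}\min\{\tau,\ \nu,\ \sigma\kappa,\ t_1/m_{\max}\},
$$

where $m_{\max}$ is the largest group size. All utilities satisfy Assumption 2.1.

The design presents a dilemma. If the basic goods of a group cost as much as gold, a tiny bonus makes one selected member exchange them for gold, and she becomes a large holder of gold. If they are free, the holder of gold in the previous stage picks them up too, and a poor member of the group values that bundle at almost twice her own. The next lemma makes this precise. Its proof is in the Appendix.

**Lemma 4.1** *Let $(p,q,x)$ have $p(0)=1$ and $\Delta\le\zeta$, with $x$ tight and $\rho$-envy-free. Suppose that all circuits are regular, that the hypothesis of Lemma 3.4 holds, and that everybody holds less than $4$ units of gold. If a consumer of stage $r-1$ holds at least $(L-3)t_r$ units of gold, then a consumer of stage $r$ holds at least $(L-2)t_r$.*

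We can now prove the main result.

**Theorem 4.1** *Fix $\rho\in(1,2)$, and consider markets satisfying Assumption 2.1.*

*(a) It is PPAD-hard to find a Pareto optimal $\rho$-envy-free allocation. The same holds with $0$-efficiency in place of Pareto optimality.*

*(b) Suppose an algorithm finds an $\eta$-efficient $\rho$-envy-free allocation, whenever one exists, in time polynomial in the size of the market and $1/\eta$. Then every problem in PPAD can be solved in quasi-polynomial time.*

*Proof* Let $x$ be $\eta$-efficient and $\rho$-envy-free in the market above, and compute $(p,q)$ by Lemma 2.1. Every consumer has marginal utility at least $1/2$ for gold. Hence $p(0)\ge q_i/2$ for all $i$, and $1\le2p(0)\sum_iu_i(e)$. After normalization to $p(0)=1$, the gap is at most

$$
\zeta=2\eta\sum_iu_i(e).
$$

Let $\eta$ be small enough for the convention of Sect. 3. We evaluate all circuits at $p$. If a purifier receives an exceptional point, Lemma 3.1 solves the PPAD instance. Suppose instead that all circuits are regular, and make $x$ tight.

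Some idle consumer holds at most $2$ units of gold. By $\rho$-envy-freeness, everybody holds less than $4$ units.

By (N1), somebody holds $\gtrsim1$ unit of gold. Therefore all traders and the consumer of stage $0$ have utility $\gtrsim1/\rho>1/2$. Each process has a trader who gains at most $1/8$ from it, and she must hold at least $1/4$ unit of gold. Likewise, the consumer of stage $0$ holds at least $1/4=(L-3)t_1$.

Since $(L-2)t_r=(L-3)t_{r+1}$, we can apply Lemma 4.1 to $r=1,\dots,4L$ in turn. Some consumer then holds at least

$$
\frac14\Big(1+\frac1{L-3}\Big)^{4L}\ge4
$$

units of gold, a contradiction.

It remains to estimate sizes. In each stage, $\Lambda_1$ is polynomial in $N$, so $M$ is polynomial in $N$ and $J$. The number of stages is constant. All capacities are polynomial in $N$ and $J$.

For (a), use $P''$ in the selectors. Then $C\le2M$, so the market has polynomially many consumers and goods. The number $\tau$ and some supplies may be exponentially small, but they have polynomial bit length. Here $\eta=\zeta=0$.

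For (b), use $P'$ in the selectors. Then $C=d^{\lceil\log_2M\rceil}$. By induction over the stages, all sizes are quasi-polynomial in $N$, and $D=(\log N)^{O(1)}$. The numbers $\Lambda$ of all circuits are therefore quasi-polynomial, and $1/\tau$ and $H$ can be taken quasi-polynomial too. So a quasi-polynomial value of $1/\eta$ suffices, and the assumed algorithm runs in quasi-polynomial time. ∎

In a Gale equilibrium every consumer obtains at least half of the best utility that she can afford [7]. No other tractable choice of utility prices guarantees a larger fixed fraction, unless PPAD can be solved in polynomial time.

**Corollary 4.1** *Fix $\theta\in(1/2,1)$. Under Assumption 2.1 and with equal wealths, it is PPAD-hard to find a Fisher–Gale equilibrium in which every consumer obtains at least the fraction $\theta$ of her best affordable utility.*

*Proof* Every bundle $x_k$ is affordable for every consumer. So the allocation is $(1/\theta)$-envy-free, and it is Pareto optimal. ∎

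Next we consider general rules for utility prices. A triple assigns two ratios to each consumer:

$$
\alpha_i=\frac{q_iu_i(x_i)}{w_i},\qquad\beta_i=\frac{\langle p,x_i\rangle}{w_i}.
$$

In a Fisher–Gale equilibrium, $0\le\beta_i\le\alpha_i$, because the zero bundle has revenue zero. Full spending means $\beta_i=1$, and Gale's choice means $\alpha_i=1$.

**Definition 4.1** (*Rule*) A rule is a closed set $\mathcal R\subset[\alpha_0,\infty)\times[0,1]$, for some rational $\alpha_0\in(0,1]$. A triple *obeys* it if $(\alpha_i,\beta_i)\in\mathcal R$ for all $i$. A *Gale segment* is a set $\{c\}\times[0,c]$ with $0<c\le1$.

**Theorem 4.2** *Fix a rule $\mathcal R$, and consider markets satisfying Assumption 2.1.*

*(a) If $\mathcal R$ contains the Gale segment at $c$, then every Gale equilibrium obeys $\mathcal R$ after $p$ and $q$ are multiplied by $c$.*

*(b) If $\mathcal R$ contains no Gale segment, then it is PPAD-hard to find a triple that obeys $\mathcal R$ and has $\Delta\le\zeta$. This holds with unit wealths and inverse polynomial $\zeta$.*

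*Proof* Part (a) is immediate. We prove (b).

For each $c\in[\alpha_0/2,2]$ there is $b\in[0,c)$ with $(c,b)\notin\mathcal R$. For $c\le1$ this follows from the hypothesis and closedness. For $c>1$ take $b\in(1,c)$. By compactness, there is $\varepsilon\le\alpha_0/20$, with $1/\varepsilon$ an integer, such that the following holds for the grid $c_j=j\varepsilon$, $0\le j\le2/\varepsilon$. Whenever $c_j\ge\alpha_0/2$, there is a rational $b_j\in[0,c_j-10\varepsilon]$ such that $(c_j,b_j)$ has distance more than $10\varepsilon$ from $\mathcal R$ in the maximum norm. We take $b_j=3/2$ for $c_j=2$, and we put $b_j=0$ for $c_j<\alpha_0/2$.

Choose finitely many rational *guesses* $\pi$, so that each $p_0\in[\alpha_0/2,2]$ satisfies $|p_0/\pi-1|\le\varepsilon$ for one of them. For each guess take a selector with purifier $P'$ and $M=2/\varepsilon+1$. Each of its $C$ indices corresponds to a *test consumer* with utility

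$$
\min\{1,x(B)\}+\varepsilon x(S).
$$

The goods $B$ and $S$ are specific to her and have supplies $1+\delta$ and $1$. Put $\hat\alpha=\pi p(S)/(\varepsilon p(0))$. Her inputs to the selector are

$$
a_j=⟦2(\hat\alpha-c_j)/\varepsilon+2⟧-⟦2(\hat\alpha-c_j)/\varepsilon-1⟧,
$$

where the second term is omitted for $c_j=2$. One of these inputs equals $1$. If $a_j>0$, then $|\hat\alpha-c_j|<\varepsilon$, or else $c_j=2$ and $\hat\alpha>2-\varepsilon$. With her outputs $s_j$ we place the order $(B,\,2\delta,\,2/\pi,\,⟦\frac12\sum_jb_js_j⟧)$.

Choose $\delta\in(0,1)$ so that the processes use at most $1/2$ of each good $S$ and have capacities at most $\alpha_0/4$. Each process has one trader. Add idle consumers and gold as before, and let $\gamma=\varepsilon^2/2$. Since $M$ is constant, $D$ is constant and $H$ is polynomial. Thus an inverse polynomial $\zeta$ suffices.

Take a triple obeying $\mathcal R$ with $\Delta\le\zeta$, and write $p_0=p(0)$. Idle consumers and traders have $q_i\le p_0$. Some idle consumer holds at most $2$ units of gold, so $p_0\ge\alpha_0/2$. The budgets give $p_0I\le I+\zeta$, so $p_0\le2$. Every trader therefore has utility at least $\alpha_0/2$ and holds at least $\alpha_0/4$ units of gold. Making the allocation tight changes each $\beta_i$ by at most $\zeta$. After division by $p_0$, the gap is at most $2\zeta/\alpha_0$, and Lemma 3.4 applies. Below we use the original units.

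Suppose that all circuits are regular, and take a guess with $|p_0/\pi-1|\le\varepsilon$. Lemma 3.2 gives a test consumer $i$ and an index $j$ such that $s_j=1$, $a_j>0$, and her other outputs vanish. Finiteness of the gap gives $p(S)\ge\varepsilon q_i$. Also $p(S)<\varepsilon q_i+2\gamma$, since otherwise (N2) would leave $\gtrsim1/2$ of $S$ unsold, against (N1). Therefore

$$
|q_i-c_j|\le4\varepsilon\quad\text{if }c_j<2,\qquad\qquad q_i\ge2-4\varepsilon\quad\text{if }c_j=2.
$$

If $c_j<\alpha_0/2$, then $\alpha_i\le(1+\varepsilon)q_i<\alpha_0$, which is impossible.

Otherwise the limit price of $B$ is $b=b_jp_0/\pi$. It satisfies $|b-b_j|\le2\varepsilon$ and $b\le q_i-4\varepsilon$. If $p(B)\le b-p_0\gamma$, the trader holds $\gtrsim2\delta$ units of $B$, whereas $i$ holds $\gtrsim1$ by (N2). This exceeds the supply. If $p(B)\ge b+p_0\gamma$, then $\gtrsim\delta$ units are unsold, against (N1). Hence $|p(B)-b|<2\gamma$, and $i$ holds $\gtrsim1$ unit of $B$.

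For $c_j=2$ this gives $\beta_i>1$. For $c_j<2$ it gives $|\alpha_i-c_j|\le8\varepsilon$ and $|\beta_i-b_j|\le8\varepsilon$. Both conclusions contradict the rule. So some purifier receives an exceptional point, and Lemma 3.1 applies. ∎

**Example 4.1** (*Spending*) For fixed $\beta_0\in(0,1)$, the rule $[\beta_0,\infty)\times[\beta_0,1]$ contains no Gale segment. It is therefore PPAD-hard to find a Fisher–Gale equilibrium in which everybody spends at least the fraction $\beta_0$ of her wealth. Such equilibria exist in our markets, since Fisher equilibria qualify.

**Remark 4.1** (*Scope*) The exponents in Theorem 4.1 depend on $\rho$. We do not settle the case $\rho=2$ with exact Pareto optimality, nor the case of constant $\eta>0$. The proof uses complementarities, so it does not apply to separable utilities or to matching markets.

## Appendix

We first prove the lemmas on circuits and then analyze one stage of the market.

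### Purifiers and Selection

*Proof of Lemma 3.1* Let $F:[0,1]^d\to[0,1]^d$ be a circuit and $0<\delta\le1$. Put $\xi_j=⟦3a_j-1⟧$ and

$$
P_j(a)=⟦\,\tfrac12+\big(3a_j-1-F_j(\xi)\big)/(2\delta)\,⟧.
$$

This is a purifier. If $a$ is exceptional, then $|3a_j-1-F_j(\xi)|<\delta$ for all $j$. Since $F_j(\xi)\in[0,1]$, we get $\|\xi-F(\xi)\|_\infty<\delta$. We use two choices of $F$.

For $P'$ we use Pure-Circuit, which is PPAD-complete [13], see also [10, Theorem 2.1]. Its variables take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. A NAND gate must output $0$ if both inputs are $1$, and it must output $1$ if some input is $0$. A PURIFY gate must copy an input in $\{0,1\}$ to both outputs, and at least one of its outputs must always lie in $\{0,1\}$.

For a NAND gate with inputs $u,v$, define the output coordinate of $F$ as $⟦4-\frac52(\xi_u+\xi_v)⟧$. For a PURIFY gate with input $u$, use $⟦4\xi_u-1⟧$ and $⟦4\xi_u-2⟧$. Take $\delta=1/10$. Read values at most $1/10$ as $0$, values at least $9/10$ as $1$, and the rest as $\bot$. Then $\|\xi-F(\xi)\|_\infty<\delta$ implies all gate conditions.

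For $P''$ we use Mehta's theorem [14]. It is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, sums, maxima and multiplications by rational constants. All intermediate values are bounded by a number $W$ of polynomial bit length. We store a value $v$ as $\frac12+v/(2W)$ and use

$$
\max\{v,v'\}=v+2W⟦(v'-v)/(2W)⟧.
$$

This turns $F$ into a circuit in our sense. Given $\xi$, minimize $\|\xi'-F(\xi')\|_\infty$ over the polytope of points $\xi'$ at which all gates take the same branches as at $\xi$. The value of this linear program has polynomial bit length, with a bound independent of $\xi$. For a suitable $\delta$ of polynomial bit length, a value below $\delta$ is therefore zero, and we obtain an exact fixed point (cf. [17]). ∎

*Proof of Lemma 3.2* Index $c$ by words in $[d]^h$, and index $k$ by distinct binary words of length $h$. We run a tournament with rounds $l=1,\dots,h$, starting from $\xi^0=a$. In round $l$, a *team* consists of all $c$ with the same first $h-l+1$ letters. A *match* consists of the $d$ teams with the same first $h-l$ letters. The matches of one round are the teams of the next.

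For a team $T$, let $\Sigma_T$ be the sum of $\xi^{l-1}_{c,k}$ over $c\in T$ and $k$ with $k_l=1$. In each match apply $P$ to the values $⟦2\Sigma_T-1⟧$, and call its outputs $b_T$. For $c\in T$ put

$$
\xi^l_{c,k}=⟦\;⟦2CM\,\xi^{l-1}_{c,k}⟧+⟦\pm(2b_T-1)⟧-1\;⟧,
$$

with the sign $+$ exactly when $k_l=1$. The output is $s=\xi^h$.

Zero entries stay zero, which proves (1). If two words $k$ differ in position $l$, then one of their entries vanishes in round $l$. This proves (2).

For (3), suppose that each team of round $l$ has an entry equal to $1$, as is the case for $l=1$. By regularity, each match contains a team with $b_T\in\{0,1\}$. If $b_T=0$, then $\Sigma_T<1$. So the entry equal to $1$ has $k_l=0$ and keeps its value. If $b_T=1$, then $\Sigma_T>1/2$. So some entry with $k_l=1$ is at least $1/(2CM)$ and becomes $1$. Thus each match has an entry equal to $1$ after the round, and (3) follows by induction. ∎

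*Proof of Lemma 3.3* For a word $v\in[d]^\ell$ with $1\le\ell\le L$, put

$$
a_v=⟦\,1-\sum_{g\text{ extends }v}(1-z_{g,\ell})\,⟧.
$$

Apply $P'$ to the values $a_v$ of each family of $d$ words that differ only in the last letter, and call the outputs $b_v$. With $g|k$ denoting the prefix of length $k$, put

$$
o_{g,\ell}=⟦\,1-\sum_{k\le\ell}(1-b_{g|k})\,⟧.
$$

Property (1) and monotonicity are clear. If $o_{g,\ell}>0$, then $b_{g|\ell}>0$, hence $a_{g|\ell}>0$, hence $z_{g,\ell}>0$.

For (3), start at the empty word and repeatedly append a letter such that the new word $v$ has $b_v\in\{0,1\}$. This is possible by regularity. If we always meet $b_v=1$, we reach $g$ with $o_{g,L}=1$. Otherwise let $v$, of length $k$, be the first word with $b_v=0$. Then $a_v<1$, so some extension $g$ of $v$ has $z_{g,k}<1$. This $g$ satisfies (3.1). ∎

### Proof of Lemma 4.1

Write $t=t_r$ and $y_i=y_i(x_i)$.

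**Step 1: Individual behavior.** Extend $\varphi$ by $\varphi(y)=y$ for $y<0$. For a member $i$ of group $g$, linear programming duality gives a multiplier $\omega_i\ge0$ for the argument of $\varphi$. With it, her loss splits into nonnegative terms, each at most $\zeta$. The first two are

$$
\sup_y[q_i\varphi(y)-\omega_iy]-[q_i\varphi(y_i)-\omega_iy_i], \tag{A.1}
$$

$$
(1-\omega_i)x_i(0)+p(T_i)x_i(T_i)-\omega_i\tau\min\{x_i(0),x_i(T_i)\}. \tag{A.2}
$$

The remaining terms concern single goods and fall under (N2). There $\theta=\omega_i$ for the goods $B_{g,\ell}$, $\theta=\sigma q_i$ for her sensor goods, and $\theta=\nu q_i$ for the basic goods of the next stage. Finiteness of the suprema gives

$$
\omega_i\le1,\qquad(1+\tau)\omega_i\le1+p(T_i),\qquad p(S_i)\ge\sigma q_i. \tag{A.3}
$$

Comparing $y_i$ in (A.1) with $y_i+\gamma/2$ and with $y_i-\gamma$, we obtain for $1\le j\le L+1$

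$$
y_i\le jt-\gamma/2\ \Rightarrow\ q_i\lesssim Q_{j-1},\qquad\quad y_i\ge jt+\gamma\ \Rightarrow\ \omega_i\lesssim q_i/Q_j. \tag{A.4}
$$

Call $i$ *ordinary* if $s_i=0$. By Lemma 3.2(2), all members of a block but at most one are ordinary. An ordinary member holds a negligible amount of $T_i$. Indeed, if $p(T_i)\le2\tau-\gamma$, the traders hold $\gtrsim5$ units, which is the whole supply. Otherwise $p(T_i)\ge\tau+\gamma$, and (A.2) is at least $\gamma x_i(T_i)$. Using (A.2) once more, we see that

$$
i\text{ ordinary and }\omega_i\le1-\gamma\quad\Rightarrow\quad x_i(0)\lesssim0. \tag{A.5}
$$

**Step 2: The sensors measure order statistics.** Fix $g$ and $\ell$, and let $j=L+2-\ell$. We claim:

**(S1)** If $z_{g,\ell}>0$, at most $2R_\ell$ members of $g$ have $q_i\le Q_{j-1}+\kappa/4$.

**(S2)** If $z_{g,\ell}<1$, at least $R_\ell\ge2$ members of $g$ have $q_i\le Q_j-\kappa/4$.

In the first case, $p(S_{g,\ell})/\sigma>Q_{j-1}+\kappa/3$. By (N1), and since the traders hold at most $R_\ell$ units, the members hold $\gtrsim m-2R_\ell$ units. Those with $q_i\le Q_{j-1}+\kappa/4$ hold negligible amounts by (N2). Each of the others holds at most one unit. This proves (S1).

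In the second case, $p(S_{g,\ell})/\sigma<Q_j-\kappa/3$. Each member with $q_i>Q_j-\kappa/4$ holds $\gtrsim1$ unit, and the supply is $m-R_\ell$. This proves (S2).

**Step 3: Active orders make layers expensive.** We claim that

$$
o_{g,k}\ge1/2\quad\Rightarrow\quad p(B_{g,\ell})>1-2\ell\gamma\ \text{ for all }\ell<k. \tag{A.6}
$$

Let $\ell<k$ be the first layer for which this fails. Its limit price is $2o_{g,\ell}\ge1$. By Lemma 3.4, the traders hold $\gtrsim(J+1+K_\ell)t$ units of $B_{g,\ell}$, so the members hold $\lesssim(m-K_\ell)t$. Since $m\gamma\le t/2$, at least $K_\ell$ members hold at most $t-\gamma$ units. At least $K_\ell-1>2R_{\ell+1}$ of them are ordinary.

Let $i$ be such a member. By (N2),

$$
\omega_i<p(B_{g,\ell})+\gamma/2\le1-(2\ell-1)\gamma.
$$

By (A.5) she holds negligible gold. By (N2) and the minimality of $\ell$, she holds negligible amounts of the earlier layers. Thus $y_i\lesssim(L+1-\ell)t-\gamma$, and (A.4) gives $q_i\lesssim Q_{L-\ell}$.

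On the other hand, $o_{g,\ell+1}\ge o_{g,k}>0$, so $z_{g,\ell+1}>0$. By (S1) for layer $\ell+1$, at most $2R_{\ell+1}$ members have such a utility price. This contradiction proves (A.6).

**Step 4: Free layers create envy.** Suppose that (3.1) holds in some block. Put $f=L+1-k$, so that $1\le f\le L$. By (S2), some ordinary member $i$ of $g$ has $q_i\le Q_{f+1}-\kappa/4$.

We show that $y_i<(f+1)t+\gamma$. Otherwise (A.4) gives $\omega_i\lesssim1-\kappa/8$, and so $\omega_i\le1-(2L+1)\gamma$. By (A.5), she holds negligible gold. By (A.6) and (N2), she holds negligible amounts of all layers $\ell\le k-2$. At most $f+1$ layers remain, so $y_i\lesssim(f+1)t$, a contradiction. Since $\varphi(y)\le y$, it follows that

$$
u_i(x_i)\le(f+1)t+\gamma+t_1/2\le(f+2)t. \tag{A.7}
$$

Consider now the $f$ layers $\ell\ge k$, whose limit prices are zero. Each has $p(B_{g,\ell})<\gamma$. Otherwise the traders would hold a negligible amount, and the members together with stage $r-1$ hold at most $(m+J)t$. This would leave $\gtrsim t$ units unsold, against (N1).

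Let $i'$ be the consumer of stage $r-1$ who holds at least $(L-3)t\ge1/4$ units of gold. Dropping her gold shows that her loss is at least $(1-(1+\tau)q_{i'})x_{i'}(0)$. Hence $q_{i'}\ge1/2$ and $\nu q_{i'}\ge2\gamma$. By (N2), she holds $\gtrsim t$ units of each of these $f$ goods. Therefore

$$
u_i(x_{i'})\gtrsim\varphi\big((L-3+f)t\big),\qquad\text{and so}\qquad u_i(x_{i'})\ge\frac{(L-4+f)t}{Q_{L+1}}.
$$

We have $Q_{L+1}=(L+2)/(L+1)$. The ratio $(L-4+f)/(f+2)$ is nonincreasing in $f$, so it is at least $(2L-4)/(L+2)$. Together with (A.7) and (4.1), this gives $u_i(x_{i'})>\rho\,u_i(x_i)$. Hence (3.1) holds in no block.

**Step 5: Expensive layers concentrate gold.** By Step 4 and Lemma 3.3(3), every block has a group with $o_{g,L}=1$. In this group $z_{g,1}>0$. Since $m>2R_1$, (S1) gives a member with $q_i>Q_L$. By (A.3) she has $\psi_L(S_i)=1$, and so $a_i=1$.

Lemma 3.2 now gives a member $i$ of some group $g$ with $s_i=1$ and $a_i>0$. The latter means that

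$$
o_{g,L}>1/2,\qquad p(S_i)/\sigma>Q_{L-1}+\kappa/3.
$$

We have $p(S_i)<\sigma q_i+\gamma$. Otherwise she would hold a negligible amount of $S_i$ and the traders at most $1/2$, against (N1). Thus $q_i>Q_{L-1}+\kappa/4$, and (A.4) yields $y_i>Lt-\gamma/2$.

The limit price of $T_i$ is zero. By tightness, $x_i(T_i)\le x_i(0)<4$, while the supply is $5$. Lemma 3.4 and (N1) therefore give $p(T_i)<\gamma$. By (A.3),

$$
\omega_i\le\frac{1+\gamma}{1+\tau}\le1-(2L+1)\gamma.
$$

By (A.6) and (N2), she holds negligible amounts of all layers $\ell<L$. Consequently,

$$
(1+\tau)x_i(0)+t\gtrsim y_i>Lt-\gamma/2.
$$

Since $\tau\le1/(2L)$ and $\gamma\le t/100$, we conclude that $x_i(0)\ge(L-2)t$. ∎
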